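# HOW FAR IS APPROXIMATE INFERENCE FROM BAYES? READING THE ERROR FROM OVERCONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An approximate posterior may lie many nats from the exact one, and the exact predictor is rarely available for comparison. We show that the distance between their predictions can still be measured. Take any Bayesian classification model with $n$ observations, and any approximation whose expected reverse-KL gap is $o(n)$. Away from jumps of the learning curve, the approximation cannot be underconfident on average, and its overconfidence equals its error up to a vanishing remainder. For squared error this needs no further assumption. For likelihoods bounded below, held-out log loss minus reported entropy equals the symmetrized KL divergence from the exact Bayes predictor. The bounds are free of dimension and do not require the posterior to contract. Without held-out labels, a gap of order $\log n$ already permits constant error. For concentrated priors, including those of high-dimensional generalized linear models and deep networks, we prove that all approximations with gap $o(n)$ predict optimally if and only if the learning curve has no jump. Both conditions are equivalent to exponential concentration of the posterior overlap. Finally, we obtain an information certificate in which baseline error makes the claim more conservative.

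## 1 INTRODUCTION

A held-out loss does not reveal how much of that loss was avoidable. A classifier may score poorly because the labels are noisy, or because inference missed something that the training data contain. A competitor that scores better may therefore have new information, or only better inference.

Anonymous (2027) makes this ambiguity precise. Let $H$ be the existing input, $G$ an added input and $Y$ the outcome. The expected log-score gain of a candidate over a baseline is

$$\Delta=I(Y;G\mid H)+A_0-A_1,$$

where $A_0$ and $A_1$ are the forward-KL errors of the baseline and the candidate. An information claim thus needs an upper bound on $A_0$. That paper derives one from a budget $\delta$ on the reverse-KL gap of the approximate posterior, which is the gap between the log evidence and the evidence lower bound (ELBO). Its bound is small only when $\delta$ is well below one nat. It names baseline validation under continuous, high-dimensional conditioning as the problem left unsolved.

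Our question is: *can the distance to the exact Bayes predictor be measured when the gap is small only per observation?* It can. The measuring instrument is the baseline's own entropy.

The answer has three parts. **Measurement:** in every model, a gap of $o(n)$ makes the error equal to the observable overconfidence. **Stability:** for concentrated priors, the error vanishes exactly when the learning curve has no jump. **Attribution:** comparing the candidate's loss with the baseline's entropy gives $I-B_0-A_1$ up to a small remainder, where $B_0\ge0$ is the baseline's reverse-KL predictive error. A poor baseline then cannot inflate the claim.

Table 1: **What a gap establishes depends on what accompanies it.** The likelihood is bounded below.

| Gap | Further evidence | Conclusion |
|---|---|---|
| $o(\log n)$ | None | Error vanishes on average over sample sizes; no larger order suffices (Theorem 1) |
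| $o(n)$ | Held-out labels | Error equals overconfidence away from jumps (Theorems 2 and 3) |
| $o(n)$ | Concentrated prior | Error always vanishes if and only if there is no jump (Theorem 5) |

## 2 TWO LOSSES ARE OBSERVABLE AND ONE IS NOT

All spaces are standard Borel, and logarithms are natural. Draw $\theta\sim\pi$. Given $\theta$, the pairs $Z_i=(X_i,Y_i)$ and a test pair $(X,Y)$ are iid with law $M_\theta$. Under $M_\theta$, $X\sim\mu$ and $Y\sim f_\theta(X)$, a probability vector on $K\ge2$ classes. Expectations average over everything, including $\theta$.

Write $D_t=(Z_1,\dots,Z_t)$. Let $P_t$ be the posterior given $D_t$, and let $p_t=\int f_\vartheta\,P_t(d\vartheta)$ be the exact predictor. Predictors are evaluated at $X$ unless stated otherwise. With $\mathrm{Ent}$ denoting Shannon entropy, the *learning curve* is $h_t=\mathbb E\,\mathrm{Ent}(p_t)$. It is the least expected log loss attainable from $(X,D_t)$. Let $p_{-1}$ be uniform, so that $h_{-1}=\log K$. Since $(p_t)_{t\ge0}$ is a martingale,

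$$h_s-h_t=\mathbb E\,\mathrm{KL}(p_t\|p_s)\ge0\qquad(-1\le s\le t).\tag{1}$$

An *approximation* is a probability measure $Q$ on parameters, computed from $D_n$ and an auxiliary variable $U$. Given $D_n$, the variable $U$ is independent of everything else. The *gap* of $Q$ is $\mathbb E\,\mathrm{KL}(Q\|P_n)$, and $\delta$ always denotes an upper bound on it. No variational family or algorithm is assumed. Put $q=\int f_\vartheta\,Q(d\vartheta)$ and

$$\ell=\mathbb E[-\log q_Y],\quad S=\mathbb E\,\mathrm{Ent}(q),\quad A_0=\mathbb E\,\mathrm{KL}(p_n\|q),\quad B_0=\mathbb E\,\mathrm{KL}(q\|p_n).$$

Here $\ell$ is the loss that $q$ incurs and $S$ is the loss that it expects. Both can be estimated from held-out cases. We call $\ell-S$ the *overconfidence*. The unobservable loss is $h_n=\ell-A_0$.

Some results assume a *floor*: every entry of every $f_\vartheta(x)$ is at least $\epsilon>0$. We then write $L=\log(1/\epsilon)$. With the Euclidean norm, Pinsker's inequality gives

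$$\|a-b\|^2\le2\,\mathrm{TV}(a,b)^2\le\mathrm{KL}(a\|b).\tag{2}$$

If all entries of $a$ and $b$ are at least $\epsilon$, then also

$$\mathrm{KL}(a\|b)\le\|a-b\|^2/\epsilon,\qquad\|\log a-\log b\|^2\le(2/\epsilon)\,\mathrm{KL}(a\|b).\tag{3}$$

The first bound follows from $\mathrm{KL}\le\chi^2$. For the second, write $\mathrm{KL}(a\|b)=\sum_ya_y(e^{t_y}-1-t_y)$ with $t_y=\log(b_y/a_y)$, and apply Taylor's theorem. Under a floor, $A_0$, $B_0$ and $\mathbb E\|q-p_n\|^2$ are therefore within a factor $1/\epsilon$ of one another.

We use the inequality of Marton (1986). If $\nu$ is a product measure on $n$ coordinates, any $\tilde\nu$ can be coupled with $\nu$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(\tilde\nu\|\nu)/2}$.

Several proofs let $Q$ simulate its own future. Draw $\tilde\theta\sim Q$, and then an iid sample $D'_j=(Z'_1,\dots,Z'_j)$ from $M_{\tilde\theta}$. Let $Q^j$ be the Bayes update of $Q$ by $D'_j$, with predictor $q^j$. Let $p^j$ be the predictor obtained by updating $P_n$ with the same simulated sample.

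**Lemma 1 (Simulated continuation).** *For all $j\ge0$ and $k\ge1$,*

$$\mathbb E[Q^j\mid D_n,U]=Q,\qquad\sum_{i<k}\mathbb E\,\mathrm{KL}(q^i\|p^i)\le\delta,\qquad\mathbb E\,\mathrm{KL}(Q^j\|P_n)\le\delta+j\log K.$$

*Proof.* The measure $Q^j$ is the law of $\tilde\theta$ given $(D_n,U,D'_j)$, which gives the first claim. By the chain rule, the sum is the expected divergence between the $Q$-mixture and the $P_n$-mixture of $M_\vartheta^{\otimes k}$. Data processing bounds it by $\delta$. The last expectation equals the gap of $Q$ plus $I(\tilde\theta;D'_j\mid D_n,U)$. The simulated inputs are independent of $\tilde\theta$, and each label contributes at most $\log K$. □

## 3 WHY THE BUDGET ALONE IS NOT ENOUGH

The conversion in Anonymous (2027) does not improve with $n$. One might hope to replace $\delta$ by $\delta/n$. In the worst case, the available improvement is exactly a logarithm.

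**Theorem 1 (Logarithmic limit of a budget).** *Let $\delta\ge1$ and $N\ge2$. In any model with floor $\epsilon$, approximations $Q_1,\dots,Q_N$ at sample sizes $1,\dots,N$ with gaps at most $\delta$ satisfy*

$$\frac1N\sum_{n=1}^NA_0(Q_n)\le C_\epsilon\min\{1,\delta/\log N\}.$$

*Conversely, there are $c>0$ and one binary model with floor $1/4$ such that, for all large $n$ and all $\delta\ge1$, some approximation with gap at most $\delta$ has $A_0\ge c\min\{1,\delta/\log n\}$.*

*Proof of the upper bound.* Fix $n$. Put $k=\lceil N^{1/3}\rceil$, $v=dQ/dP_n$ and $\beta=Q(v>k)$. Since $v\log(1/v)\le1$, we have $\mathbb E\beta\le(\delta+1)/\log k$.

The probability measure $\hat Q=Q\mathbf 1_{v\le k}+\beta P_n$ has density at most $k+1$ with respect to $P_n$. Its predictor $\hat q$ satisfies $\|q-\hat q\|^2\le2\beta$ by (2). Apply Lemma 1 to $\hat Q$, whose gap is at most $\log(k+1)$. By Jensen's inequality,

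$$\mathbb E\|\hat q-p_n\|^2\le2\,\mathbb E\|\hat q^j-p^j\|^2+2\,\mathbb E\|p^j-p_n\|^2.$$

The conditional law of the simulated sample is at most $k+1$ times that of the true future sample. By (1) and (2), the last expectation is thus at most $(k+1)(h_n-h_{n+j})$. Averaging over $j<k$ gives

$$\mathbb E\|q-p_n\|^2\le\frac{4(\delta+1)}{\log k}+\frac{4\log(k+1)}k+4(k+1)(h_n-h_{n+k}).$$

Now average over $n$, using $\sum_n(h_n-h_{n+k})\le k\log K\le kL$. Apply (3), and note that $A_0\le L$ always.

*Proof of the lower bound.* Let $X$ be an infinite sequence of fair bits. With prior probability $1/2$, $Y$ is an independent fair coin. With probability $1/(2d(d+1))$, for $d\ge1$, choose $\vartheta$ uniformly in $\{0,1\}^d$. In that case $Y$ is the parity $\langle\vartheta,X_{1:d}\rangle$, flipped with probability $1/4$.

Let $j$ be a mode of $\mathrm{Binomial}(n,1/4)$. Choose $d$ with $2\le2^{d-n}\binom nj<4$, so that $1\le d\le n+1$. Let $m(D_n)=\int\prod_if_\vartheta(Y_i\mid X_i)\,\pi(d\vartheta)$ be the evidence.

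Suppose that the coin generates the labels. The $2^d$ events "$\vartheta$ disagrees with exactly $j$ training labels" are pairwise independent, and their expected number is at least 2. By Chebyshev's inequality, one of them occurs with probability at least $1/2$. Also, $2^nm(D_n)$ has mean 1, so it is at most 4 with probability at least $3/4$. Both things happen with probability at least $1/4$.

When both happen, let $Q$ be a point mass at such a $\vartheta$. Otherwise let $Q=P_n$. The chosen point has posterior mass at least

$$\frac{2^{-d}}{2d(d+1)}\cdot\frac{(1/4)^j(3/4)^{n-j}}{4\cdot2^{-n}}\ge\frac{\binom nj(1/4)^j(3/4)^{n-j}}{32\,d(d+1)}\ge\frac1{32(n+2)^3}.$$

The gap is therefore at most $\delta_n=\log\{32(n+2)^3\}$.

The model is countable and the coin differs from every parity. By martingale convergence, the coin's posterior probability tends to one when it is true. Hence $\liminf A_0\ge\frac18\mathrm{kl}(\frac12\|\frac14)>0$, where $\mathrm{kl}$ is the Bernoulli divergence. To meet the budget $\delta$, use this $Q$ with probability $\min\{1,\delta/\delta_n\}$ and use $P_n$ otherwise. □

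Calibration alone is also insufficient. The prior, used as $Q$, has $\ell=S$ and error $h_0-h_n$. The next section shows that the two kinds of evidence suffice together.

## 4 MEASURING THE BASELINE ERROR

### 4.1 A reverse budget pays for a sum of forward errors

Let $\tilde\pi=\mathbb EQ$ be the law of $\tilde\theta$. For $s<n$, let $\bar q_s(x)=\mathbb E[q(x)\mid D_s]$. Neither object has to be computed.

**Lemma 2 (Cumulative conversion).** *The numbers $\mathbb E\,\mathrm{KL}(p_s\|\bar q_s)$ are nondecreasing in $s$, and*

$$\sum_{s=0}^{n-1}\mathbb E\,\mathrm{KL}(p_s\|\bar q_s)\le\delta.$$

*Proof.* The pairs $(\tilde\theta,D_n)$ and $(\theta,D_n)$ have the same data marginal. The divergence of the first law from the second is therefore at most $\delta$, using convexity to average out $U$. Expanding this divergence with the parameter first gives

$$\mathrm{KL}(\tilde\pi\|\pi)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(D_n\mid\tilde\theta)\,\big\|\,M_{\tilde\theta}^{\otimes n}\big)\le\delta.\tag{4}$$

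The second term equals $\sum_{s<n}\mathbb E\,\mathrm{KL}(\mathrm{Law}(Z_{s+1}\mid\tilde\theta,D_s)\|M_{\tilde\theta})$. In each summand, average both arguments over $\tilde\theta$ given $D_s$. They become $\mu\otimes p_s$ and $\mu\otimes\bar q_s$, so joint convexity gives the bound. It also gives monotonicity, because $(p_s,\bar q_s)$ is a martingale. □

The lemma says that $q$ may be far from $p_n$, but its error cannot be foreseen much more than $\delta$ observations in advance. At most sample sizes, $p_n$ can be foreseen that far ahead. The error must then be nearly uncorrelated with the exact prediction.

### 4.2 A sublinear gap excludes underconfidence

**Theorem 2 (Entropy bound).** *For every model, every approximation and every $1\le k\le n$,*

$$S\le h_{n-k}+2\log(eK)\sqrt{\delta/k}.$$

*Consequently,*

$$A_0\le(\ell-S)+(h_{n-k}-h_n)+2\log(eK)\sqrt{\delta/k}.$$

*Proof.* We first show that all probability vectors $a,b$ satisfy

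$$|\mathrm{Ent}(a)-\mathrm{Ent}(b)|\le2\log(eK)\sqrt{\mathrm{KL}(a\|b)}.\tag{5}$$

Let $\varphi$ be the angle between $\sqrt a$ and $\sqrt b$. Then $e^{-\mathrm{KL}(a\|b)/2}\le\cos\varphi\le e^{-\varphi^2/2}$, the first step by Jensen's inequality. Hence $\varphi\le\sqrt{\mathrm{KL}(a\|b)}$.

Move along the great circle from $\sqrt a$ to $\sqrt b$ at unit speed. At the point $\sqrt v$, Cauchy–Schwarz bounds the absolute derivative of the entropy by $2(\sum_yv_y\log^2v_y)^{1/2}$. The function $(1+\log t)^2$ is increasing and concave on $t\ge1$, so this is at most $2\log(eK)$. This proves (5).

Put $s=n-k$. Lemma 2 gives $\mathbb E\,\mathrm{KL}(p_s\|\bar q_s)\le\delta/k$. Concavity of entropy gives $S\le\mathbb E\,\mathrm{Ent}(\bar q_s)$. Apply (5) and Jensen's inequality. The second claim follows from $A_0=\ell-h_n$. □

For $\delta\ll k\ll n$, and away from a jump, the intractable Bayes loss thus lies between $S-o(1)$ and $\ell$. A jump must be excluded: under a floor, $Q=P_{n-k}$ has gap at most $kL$, no overconfidence, and error $h_{n-k}-h_n$.

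### 4.3 Overconfidence equals error

For $\delta>0$, define

$$\omega_n(\delta)=\sum_{s=0}^n(h_{s-1}-h_s)\frac{\delta}{\delta+n-s}.$$

This is the progress of the exact learner, discounted beyond the last $\delta$ observations. The increments are nonnegative and sum to at most $\log K$. Hence, for $1\le k\le n$ and for any $N$ consecutive sample sizes,

$$\omega_n(\delta)\le h_{n-k}-h_n+\frac{\delta\log K}k,\qquad\frac1N\sum_n\omega_n(\delta)\le\frac{\log K}N\Big\{1+\delta\log\Big(1+\frac N\delta\Big)\Big\}.\tag{6}$$

For fixed $K$, the second bound tends to zero whenever $\delta=o(N)$, uniformly over all models.

**Theorem 3 (Overconfidence identity).** *For every model and every approximation,*

$$\Big|\,\mathbb E\big[\|q\|^2-q_Y\big]-\mathbb E\|q-p_n\|^2\Big|=\Big|\,\mathbb E\,q_Y-\mathbb E\|p_n\|^2\Big|\le\sqrt{3\,\omega_n(\delta)}.\tag{7}$$

*Under a floor, with $r_n(\delta)=\sqrt{6\,\omega_n(\delta)/\epsilon}$,*

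$$\big|(\ell-S)-(A_0+B_0)\big|=|S+B_0-h_n|\le r_n(\delta).\tag{8}$$

*Proof.* Put $e=q-p_n$. Given $(X,D_n,U)$, the label $Y$ has law $p_n$. Expanding shows that both expressions in (7) equal $|\mathbb E\langle e,p_n\rangle|$, and both in (8) equal $|\mathbb E\langle e,\log p_n\rangle|$.

The entries of $e$ sum to zero. It is therefore enough to bound $\mathbb E\langle e,W\rangle$ for $W=\phi(p_n)$, where $\phi(a)=a-p_{-1}$ or $\phi(a)=\log(Ka)$. In both cases $\phi(p_{-1})=0$. By (2) and (3), $\|\phi(a)-\phi(b)\|^2\le\lambda\,\mathrm{KL}(a\|b)$, with $\lambda=1$ and $\lambda=2/\epsilon$ respectively.

Let $\mathcal F_s=\sigma(X,D_s)$ for $0\le s<n$, and let $\mathcal F_n=\sigma(X,D_n,U)$. Let $e_s$ and $W_s$ be the conditional expectations given $\mathcal F_s$, and set $e_{-1}=W_{-1}=0$. Put $c_s=\delta/(\delta+n-s)$ for $0\le s\le n$, and $c_{-1}=0$. Orthogonality of martingale increments and Cauchy–Schwarz give

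$$\big(\mathbb E\langle e,W\rangle\big)^2\le\Big(\sum_{s=0}^nc_s^{-1}\,\mathbb E\|e_s-e_{s-1}\|^2\Big)\Big(\sum_{s=0}^nc_s\,\mathbb E\|W_s-W_{s-1}\|^2\Big).$$

For $s<n$ we have $e_s=\bar q_s-p_s$. By (2) and Lemma 2, the first factor is

$$\mathbb E\|e\|^2+\frac1\delta\sum_{s<n}\mathbb E\|e_s\|^2\le2+1.$$

Conditional expectation is the best $L^2$ approximation. By (1), for $-1\le s<n$,

$$\mathbb E\|W-W_s\|^2\le\mathbb E\|\phi(p_n)-\phi(p_s)\|^2\le\lambda(h_s-h_n).$$

The weights $c_s$ increase. Summing by parts, the second factor is

$$\sum_{s=0}^n(c_s-c_{s-1})\,\mathbb E\|W-W_{s-1}\|^2\le\lambda\sum_{s=0}^n(c_s-c_{s-1})(h_{s-1}-h_n)=\lambda\,\omega_n(\delta).\qquad□$$

Equation (7) recovers the Bayes Brier risk $1-\mathbb E\|p_n\|^2$ even when $q$ predicts badly, as it does in Theorem 1. Up to the remainder, that risk is the error rate of a label sampled from $q$.

The identity also recovers the grouping loss, which a reliability diagram normally leaves undetermined. Let $\gamma=\mathbb E[p_n\mid q]$ be the vector of label frequencies given the report. The grouping loss $\mathbb E\|p_n-\gamma\|^2$ is within $\sqrt{3\omega_n(\delta)}$ of the observable quantity $\mathbb E\langle\gamma,q-\gamma\rangle$.

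**The remainder has the right order.** Take a coin with a uniform prior, no covariates, and $1\le\delta\le n$. Here $h_{-1}=h_0$, and $\mathrm{KL}\le\chi^2$ gives $h_{s-1}-h_s\le(s+2)^{-2}$. Thus $\omega_n(\delta)=O(\delta/n)$. When the number of ones $V$ lies in $[n/4,n/3]$, replace the posterior by $\mathrm{Beta}(V+1+j,\,n-V+1-j)$, with $j=c\sqrt{n\delta}$. The Fisher information along this path is $O(1/n)$, so the gap is at most $\delta$ for a small constant $c$. The prediction moves toward $1/2$ by $j/(n+2)$. Both $S-h_n$ and the left side of (7) are then of order $\sqrt{\delta/n}$.

**The fitted model may differ from the true one.** Suppose that $Q$ and $q$ come from another prior $\pi'$ and likelihood $f'$. The divergence of the law of $(\tilde\theta,D_n)$ from that model's joint law is at most

$$\mathbb E[-\mathrm{ELBO}(Q)]-\sum_{t<n}h_t,\qquad\mathrm{ELBO}(Q)=\int\sum_{i\le n}\log f'_\vartheta(Y_i\mid X_i)\,Q(d\vartheta)-\mathrm{KL}(Q\|\pi').$$

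If $\delta$ bounds this excess, Lemma 2 and Theorems 2 and 3 hold with the same proofs. One budget then covers both misspecification and approximation.

## 5 WHEN THE ERROR MUST VANISH

Theorem 3 measures the error but does not say when it is zero. Overconfidence has to be bounded from the other side, and this depends on the model. Throughout this section we assume a floor.

### 5.1 One scalar controls the whole predictor

Fix $1\le k\le n$ and define

$$g(\vartheta)=\frac1k\sum_{t=n}^{n+k-1}\mathbb E[-\log p_t(Y\mid X)\mid\theta=\vartheta].$$

This is the loss of the exact learner just after time $n$ when $\vartheta$ is true. It depends neither on the data nor on $Q$.

**Theorem 4 (Scalar criterion).** *Let $b=\int g\,d\pi-\int g\,d\tilde\pi$ and $\tau=(\delta+L\sqrt{2n\delta})/k$. Then*

$$B_0(Q)\le b+(h_n-h_{n+k})+\tau+r_n(\delta).\tag{9}$$

*Conversely, some approximation $Q'$ with $\mathbb EQ'=\tilde\pi$ and gap at most $\delta'=\delta+k\log K$ satisfies*

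$$B_0(Q')\ge b-\tau-r_n(\delta').$$

*Proof.* Use the continuation of Lemma 1, and let $m$ denote the evidence. Put

$$\bar S=\frac1k\sum_{j<k}\mathbb E\,\mathrm{Ent}(q^j),\qquad C=\frac1k\,\mathbb E\big[\log m(D_n)-\log m(D_n,D'_k)\big].$$

Given the past and its input, the next simulated label has law $q^j$. The exact learner assigns it probabilities $p^j$. Hence $C=k^{-1}\sum_{j<k}\mathbb E\langle q^j,-\log p^j\rangle$, and Lemma 1 gives $0\le C-\bar S\le\delta/k$.

Given $\tilde\theta$, the sample $D'_k$ is independent of $D_n$. By (4), Marton's inequality and Jensen's inequality, we can replace $D_n$ by an iid sample from $M_{\tilde\theta}$ while changing at most $\sqrt{n\delta/2}$ observations on average. The replacement remains independent of $D'_k$ given $\tilde\theta$.

Changing one observation moves each log evidence by at most $L$. After the replacement, $C$ becomes $\int g\,d\tilde\pi$. Therefore

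$$\Big|\bar S-\int g\,d\tilde\pi\Big|\le\tau.\tag{10}$$

We also have $h_{n+k}\le\int g\,d\pi\le h_n$. Concavity gives $S\ge\bar S$, so (8) gives $B_0\le h_n-\bar S+r_n(\delta)$. With (10), this proves (9).

For the converse, let $Q'=Q^J$ with $J$ uniform on $\{0,\dots,k-1\}$. Lemma 1 gives its mean and its gap. Its expected entropy is $\bar S$. Thus (8) gives $B_0(Q')\ge h_n-\bar S-r_n(\delta')$, and (10) finishes the proof. □

Take $\delta=o(n)$ and $\sqrt{n\delta}\ll k\ll n$. Away from a jump, every term except $b$ vanishes. An approximation can then be wrong only by favoring parameters under which the exact learner would predict unusually well. Conversely, any such preference can be turned into error at sublinear cost.

Since $0\le g\le L$, we have $b\le L\,\mathrm{TV}(\pi,\tilde\pi)$. So if the approximation averages to the prior, a gap of $o(n)$ forces optimal prediction away from jumps, in any model with a floor. The same holds for every approximation if a symmetry group of the model acts transitively on the parameters, because $g$ is then constant.

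### 5.2 For concentrated priors, a jump is the only obstruction

Let $\rho(\vartheta,\vartheta')=\int\mathrm{TV}(f_\vartheta,f_{\vartheta'})\,d\mu$, and define

$$w(\delta)=\sup_{\mathrm{KL}(\nu\|\pi)\le\delta}\ \inf_{\text{couplings of }\nu,\pi}\mathbb E\,\rho(\vartheta,\vartheta').$$

Consider a sequence of models with fixed $K$ and $\epsilon$, where the $n$th model is used with $n$ observations. Call the priors *concentrated* if $w(\delta)\to0$ whenever $\delta=o(n)$. Let $\theta'$ be a fresh draw from $P_n$. Its *overlap* with the truth is $R(\theta,\theta')=\int\langle f_\theta,f_{\theta'}\rangle\,d\mu$, and $\mathbb ER=\mathbb E\|p_n\|^2$.

**Theorem 5 (Stability dichotomy).** *For concentrated priors, the following are equivalent.*

- *(a) The learning curve has no jump: $h_{n-k}-h_{n+k}\to0$ whenever $k=o(n)$.*
- *(b) Every sequence of approximations with gap $o(n)$ has $A_0\to0$.*
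- *(c) For each $\eta>0$ there is $c>0$ such that $\Pr(|R-\mathbb ER|>\eta)\le e^{-cn}$ for all large $n$.*

*Proof.* **(a) implies (b).** We have $kg(\vartheta)=\mathbb E[\log m(D_n)-\log m(D_{n+k})\mid\theta=\vartheta]$. Samples from $\vartheta$ and $\vartheta'$ can be coupled so that each observation differs with probability $\rho(\vartheta,\vartheta')$. Thus $g$ is $(2n+k)L/k$-Lipschitz for $\rho$. By (4), $\mathrm{KL}(\tilde\pi\|\pi)\le\delta$, so $b\le3nL\,w(\delta)/k$.

We may assume $\delta\ge1$. Put $\zeta=\sqrt{\delta/n}+w(\delta)$ and $k=\lceil n\sqrt\zeta\rceil=o(n)$. Then $b$, $\tau$ and $\delta/k$ are at most $O(\sqrt\zeta)$. By (a) and (6), the other terms in (9) also vanish. Hence $B_0\to0$, and so $A_0\to0$.

**(b) implies (a).** The approximation $P_{n-k}$ has gap at most $kL$ and $A_0=h_{n-k}-h_n$. Next, continue $P_n$ by $k$ simulated observations. The resulting approximation has gap at most $k\log K$. Since $(D_n,D'_k)$ has the law of $D_{n+k}$, it has $B_0=h_n-h_{n+k}$. Both differences vanish under (b).

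**(b) implies (c).** Suppose that (c) fails. Along a subsequence, one of the events $\{R>\mathbb ER+\eta\}$ and $\{R<\mathbb ER-\eta\}$ has probability $e^{-\delta}$ with $\delta=o(n)$. Let $(\theta_1,\theta_2,\tilde D)$ have the law of $(\theta,\theta',D_n)$ conditioned on that event. Its divergence from the original law is $\delta$.

Under the original law, $\theta$ and $\theta'$ are independent posterior draws given the data. Put $Q_1=\mathrm{Law}(\theta_1\mid\theta_2,\tilde D)$ and $Q_2=\mathrm{Law}(\theta_2\mid\tilde D)$. By the chain rule, each has expected divergence at most $\delta$ from the posterior computed on $\tilde D$.

We next couple $\tilde D$ with an ordinary sample. The pair $(\theta_1,\tilde D)$ satisfies (4). By Marton's inequality, $\tilde D$ differs from an iid sample from $M_{\theta_1}$ in $o(n)$ positions on average. By concentration, $\theta_1$ can be coupled with a prior draw at expected distance $o(1)$. Composing these couplings gives a sample $D$, distributed as $D_n$, that differs from $\tilde D$ in $o(n)$ positions on average. Keep only the joint law of $(D,\tilde D)$, and take $D$ independent of $(\theta_1,\theta_2)$ given $\tilde D$.

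Each changed observation moves the log posterior density by at most $2L$. So $Q_1$ and $Q_2$ are approximations for the data $D$, with $U=(\theta_2,\tilde D)$ and gaps $o(n)$. Let $u_1,u_2$ be their predictors, and let $p_n$ be the exact predictor on $D$. By (b) and (2), $\mathbb E\|u_i-p_n\|^2\to0$. Therefore

$$\mathbb ER(\theta_1,\theta_2)=\mathbb E\langle u_1,f_{\theta_2}\rangle=\mathbb E\langle p_n,f_{\theta_2}\rangle+o(1)=\mathbb E\langle p_n,u_2\rangle+o(1)=\mathbb E\|p_n\|^2+o(1).$$

This contradicts the conditioning.

**(c) implies (b).** Given $(D_n,U)$, draw a pair from $Q\otimes Q$ or from $Q\otimes P_n$. In either case its law has divergence at most $2\delta$ from that of $(\theta,\theta')$. By binary data processing, an event of original probability at most $e^{-cn}$ has new probability at most $(2\delta+\log2)/(cn)\to0$. Since $0\le R\le1$, both $\mathbb E\|q\|^2$ and $\mathbb E\langle q,p_n\rangle$ equal $\mathbb E\|p_n\|^2+o(1)$. Hence $\mathbb E\|q-p_n\|^2\to0$, and (3) gives (b). □

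Condition (a) is typical. In a family of dimension $d$, Helly's theorem gives subsequences along which $\alpha\mapsto h_{\lfloor\alpha d\rfloor}$ converges to a monotone function. Along such a subsequence, (a) holds at $n=\lfloor\alpha d\rfloor$ for all but countably many $\alpha>0$.

Condition (b) covers more than variational inference. Corrupting $o(n)$ observations, by any rule, produces a posterior with gap $o(n)$. So does changing the temperature by $o(1)$. Under (b), neither changes the predictions in the limit.

### 5.3 Examples of concentrated priors

**Product priors.** Suppose that $\theta$ has $d$ independent coordinates, and that $\rho\le C\sqrt{j/d}$ whenever two parameters differ in $j$ coordinates. Marton's inequality gives $w(\delta)\le C(\delta/2d)^{1/4}$, so the prior is concentrated when $n=O(d)$.

This includes $f_\theta(x)=\psi(\langle\theta,x\rangle/\sqrt d)$ with any Lipschitz link $\psi$ having a floor, any product prior on $[-1,1]^d$, and $\mathbb EXX^\top\preceq I$. No log-concavity is needed. It also includes planted factor models, where $X$ selects a fixed number of coordinates uniformly and $Y$ is a noisy function of them.

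**Deep networks.** Let $z_0=X\sim N(0,I_d)$, let $z_l=\sigma(W_lz_{l-1}/\sqrt d)$ for $l<J$, and let $f_\theta=\psi(W_Jz_{J-1}/\sqrt d)$. The depth $J$ is fixed, the hidden layers have width $d\ge K$, and all weights are independent standard Gaussians. The activation $\sigma$ is odd and 1-Lipschitz. The link $\psi$ on $\mathbb R^K$ has a floor and is 1-Lipschitz into total variation.

If all weight matrices have operator norm at most $4\sqrt d$, then $z_l$ is an odd, $4^l$-Lipschitz function of $X$. The Gaussian Poincaré inequality gives $\mathbb Ez_lz_l^\top\preceq16^lI$. For two such networks, changing one layer at a time yields

$$\rho(\vartheta,\vartheta')\le J4^{J-1}\|\vartheta-\vartheta'\|/\sqrt d.$$

A prior draw $\vartheta$ has all norms at most $3\sqrt d$, except with probability $Je^{-d/2}$. The displayed bound then holds for every $\vartheta'$, because it is trivial when $\|\vartheta-\vartheta'\|>\sqrt d$. The Gaussian transport inequality (Talagrand, 1996) couples any $\nu$ with $\pi$ so that $\mathbb E\|\vartheta-\vartheta'\|^2\le2\,\mathrm{KL}(\nu\|\pi)$. Hence $w(\delta)\le J4^{J-1}\sqrt{2\delta/d}+Je^{-d/2}$, and Theorem 5 applies when $n=O(d)$.

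## 6 CERTIFYING INFORMATION WITH AN INACCURATE BASELINE

Let $G$ be any added input, and let $q_1(\cdot\mid H,G)$ be a candidate with finite forward error $A_1$. Write $I=I(Y;G\mid H)$. Score each audit case by

$$T=\mathrm{Ent}(q(X))+\log q_1(Y\mid H,G).$$

Its mean is the predictive gain minus the baseline's overconfidence.

**Theorem 6 (Entropy certificate).**

*(i) In every model, for $H=(X,D_{n-k})$ with $1\le k\le n$,*

$$I\ge\mathbb ET-2\log(eK)\sqrt{\delta/k}.$$

*(ii) Under a floor, for $H=(X,D_n)$,*

$$\big|\,\mathbb ET-(I-B_0-A_1)\big|\le r_n(\delta).$$

*Proof.* For $H=(X,D_t)$, the candidate's expected log loss is $h_t-I+A_1$. Thus $\mathbb ET=S-h_t+I-A_1$. Apply Theorem 2 for (i) and Equation (8) for (ii). □

Part (i) contains no learning-curve term, because the candidate is denied the last $k$ training observations. In part (ii), drawing $n$ uniformly from $N$ consecutive values, each with gap at most $\delta$, makes the allowance explicit through (6). With independent draws of $(\theta,D_n)$, any valid lower confidence bound on $\mathbb ET$ completes the audit.

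An application often has only one dataset. The entropy bound has a version for that case.

**Proposition 1 (One dataset).** *Assume a floor and fix $1\le k\le n$. Let $\Lambda(\vartheta)=\int\langle f_\vartheta,-\log p_{n-k}\rangle\,d\mu$, so that $\Lambda(\theta)$ is the actual test loss of the exact predictor $p_{n-k}$. With probability at least $1-\alpha$ over $(\theta,D_n)$, every probability measure $Q$ satisfies*

$$\int\mathrm{Ent}(q)\,d\mu\le\Lambda(\theta)+2L\sqrt{\frac{\mathrm{KL}(Q\|P_n)+\log(3/\alpha)}k}.$$

*Proof.* Let $\hat\Lambda$ be the mean loss of $p_{n-k}$ on the last $k$ observations. Given $(\theta,D_{n-k})$, the difference $\hat\Lambda-\Lambda(\theta)$ is sub-Gaussian with variance proxy $L^2/(4k)$. Put $\Psi(\vartheta)=k(\Lambda(\vartheta)-\hat\Lambda)^2/L^2$. Then $\mathbb E\int e^\Psi dP_n=\mathbb Ee^{\Psi(\theta)}\le\sqrt2$.

With probability at least $1-\alpha/2$, therefore, $\int e^\Psi dP_n\le3/\alpha$. On this event, the Donsker–Varadhan inequality gives $\int\Psi\,dQ\le\mathrm{KL}(Q\|P_n)+\log(3/\alpha)$ for every $Q$. Entropy is at most cross-entropy, so

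$$\int\mathrm{Ent}(q)\,d\mu\le\int\Lambda\,dQ\le\hat\Lambda+L\sqrt{\{\mathrm{KL}(Q\|P_n)+\log(3/\alpha)\}/k}.$$

Finally, Hoeffding's inequality gives $\hat\Lambda\le\Lambda(\theta)+L\sqrt{\log(2/\alpha)/(2k)}$ with probability at least $1-\alpha/2$. □

A candidate whose test loss beats the reported entropy by this allowance also beats exact inference on the first $n-k$ observations.

## 7 RELATED WORK AND LIMITATIONS

The attribution problem and the use of a reverse-KL budget come from Anonymous (2027), building on variational information bounds and validated inference (Barber and Agakov, 2003; Huggins et al., 2020). That paper's conversion is exact for an isolated probability vector. We gain by using the fact that the posterior arose from $n$ repeated observations.

General guarantees for variational Bayes work in regimes where the posterior contracts (Zhang and Gao, 2020; Alquier and Ridgway, 2020; Ohn, 2026). The closest precursor of Proposition 1 is Theorem 3.2 of Zhang (2006). It controls a fixed test function under an untempered approximation, provided the resolvability vanishes. We test against the exact predictor itself, and the exact learner may remain far from the truth. Our parity example follows the spirit of Zhang's counterexample and of Barron et al. (1999). For canonical generalized linear models, Mukherjee et al. (2024) pass from a sublinear gap to posterior summaries by assuming a well-separated variational optimizer. Theorem 5 needs no separation assumption, but it requires a correct prior.

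That reverse KL understates uncertainty is a familiar belief. Margossian and Saul (2023) prove it for parameters under factorized Gaussian approximations of Gaussian targets. For predictions it can fail (Odgers et al., 2026), and mean-field networks can ignore the data altogether (Coker et al., 2022). For classification, Theorem 2 bounds such failures in terms of the gap, whatever the model or family. Loss minus entropy, and error minus disagreement, are known calibration diagnostics (Braverman et al., 2020; Jiang et al., 2022). Perez-Lebel et al. (2023) bound grouping loss from below. The contribution of Theorem 3 is that these diagnostics determine the full error.

Overlap concentration in Bayes-optimal inference is usually proved in mean square, after adding a small side channel (Montanari, 2008; Barbier et al., 2019; Barbier and Panchenko, 2022). Exponential bounds are known in particular models, such as the spiked Wigner model (El Alaoui et al., 2020). We know of no earlier general criterion like Theorem 5.

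Several ingredients are borrowed. Telescoping a learning curve goes back at least to Barron (1987). Equation (4) is a rearrangement of the ELBO akin to that of Hoffman and Johnson (2016). Combining a Lipschitz log likelihood with a transport inequality follows Polyanskiy and Wu (2016). Comparing the averaged posterior with the prior underlies simulation-based calibration (Talts et al., 2018).

The gap remains an input. Under the model, simulation can estimate an upper bound on its expectation (Domke, 2021). Many practical approximations have gaps proportional to $n$, and our bounds then help only if the constant is small. The guarantees refer to a parameter drawn from the prior, and labels take finitely many values. Section 5 requires a floor, and we do not claim that its rates are sharp. We have not determined whether the logarithm in the averaged remainder is necessary. We report no experiments.

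## 8 CONCLUSION

A reverse-KL budget alone controls prediction only up to about $\log n$ nats. Combined with held-out labels it remains useful at any gap of $o(n)$, because the error it permits appears as overconfidence. For concentrated priors, that error can arise only at a jump of the learning curve. A predictive gain supports an information claim once the baseline's overconfidence and a vanishing allowance have been subtracted.

## REFERENCES

Alquier, P., and Ridgway, J. Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics*, 48(3), 2020.

Anonymous. What does a predictive gain certify? Auditing information claims under approximate inference. Under review at ICLR, 2027.

Barber, D., and Agakov, F. The IM algorithm: A variational approach to information maximization. *NeurIPS*, 2003.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116(12), 2019.

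Barbier, J., and Panchenko, D. Strong replica symmetry in high-dimensional optimal Bayesian inference. *Communications in Mathematical Physics*, 393, 2022.

Barron, A. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer, 1987.

Barron, A., Schervish, M., and Wasserman, L. The consistency of posterior distributions in nonparametric problems. *Annals of Statistics*, 27(2), 1999.

Braverman, M., Chen, X., Kakade, S., Narasimhan, K., Zhang, C., and Zhang, Y. Calibration, entropy rates, and memory in language models. *ICML*, 2020.

Coker, B., Bruinsma, W., Burt, D., Pan, W., and Doshi-Velez, F. Wide mean-field Bayesian neural networks ignore the data. *AISTATS*, 2022.

Domke, J. An easy to interpret diagnostic for approximate inference: Symmetric divergence over simulations. arXiv:2103.01030, 2021.

El Alaoui, A., Krzakala, F., and Jordan, M. Fundamental limits of detection in the spiked Wigner model. *Annals of Statistics*, 48(2), 2020.

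Hoffman, M., and Johnson, M. ELBO surgery: Yet another way to carve up the variational evidence lower bound. *NeurIPS Workshop on Advances in Approximate Bayesian Inference*, 2016.

Huggins, J., Kasprzak, M., Campbell, T., and Broderick, T. Validated variational inference via practical posterior error bounds. *AISTATS*, 2020.

Jiang, Y., Nagarajan, V., Baek, C., and Kolter, J. Z. Assessing generalization of SGD via disagreement. *ICLR*, 2022.

Margossian, C., and Saul, L. The shrinkage-delinkage trade-off: An analysis of factorized Gaussian approximations for variational inference. *UAI*, 2023.

Marton, K. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

Mukherjee, S., Qiu, J., and Sen, S. On naive mean-field approximation for high-dimensional canonical GLMs. arXiv:2406.15247, 2024.

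Odgers, J., Riegler, B., Swaroop, S., and Fortuin, V. Gaussian mean field variational inference can overestimate predictive variance. arXiv:2606.25745, 2026.

Ohn, I. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.

Perez-Lebel, A., Le Morvan, M., and Varoquaux, G. Beyond calibration: Estimating the grouping loss of modern neural networks. *ICLR*, 2023.

Polyanskiy, Y., and Wu, Y. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62(7), 2016.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6(3), 1996.

Talts, S., Betancourt, M., Simpson, D., Vehtari, A., and Gelman, A. Validating Bayesian inference algorithms with simulation-based calibration. arXiv:1804.06788, 2018.

Zhang, F., and Gao, C. Convergence rates of variational posterior distributions. *Annals of Statistics*, 48(4), 2020.

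Zhang, T. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5), 2006.
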